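# A smoothing Newton method for linear and semilinear P₀ complementarity problems with cost governed by path length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complementarity problems with $F(x)=Mx+f(x)$, where $M$ is a $P_0$ matrix and $f$ is separable, nondecreasing and relatively smooth. For the smoothing equations, a simplified Newton method that freezes uncertain components has a radius of convergence which is an absolute constant in a logarithmic $\ell_1$ metric. Consequently, a smoothing path of length $\Lambda$ in this metric can be followed, from a point near its start, with at most $1+161\Lambda$ Jacobian inversions. Conditioning enters the remaining work only polylogarithmically. For linear problems with integer data of size $L$ and a nonempty bounded solution set, a regularized path gives an exact solution and its degenerate set in time $\mathrm{poly}(L)(1+\Lambda)$. For $P_0\cap R_0$ matrices we obtain a bound in which the handicap is replaced by a one-sided quantity. For every $P$ matrix we obtain polynomial average time over sign changes of the data. Finally, no polynomial-time method has radius $n^\alpha$, $\alpha>0$, unless all $P$-matrix linear complementarity problems are solvable in polynomial time.

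*MSC:* 90C33

*Keywords:* Complementarity problems; $P_0$ matrices; Smoothing methods; Degenerate indices; Handicap; Complexity

## 1. Introduction

The complementarity problem NCP($F$) asks for a vector $x\in\mathbb R^n$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$
We consider $F(x)=Mx+f(x)$, where $M$ is a $P_0$ matrix and $f_i$ depends only on $x_i$. The choice $f\equiv q$ gives the linear complementarity problem LCP($M,q$).

Kanzow's smoothing function [2], $\phi_\varepsilon(a,b)=\sqrt{a^2+b^2+2\varepsilon}-a-b$, vanishes exactly when $a,b>0$ and $ab=\varepsilon$. We allow one parameter $\varepsilon_i>0$ for each index, and a regularization term switched by $\rho\in\{0,1\}$. The smoothing equations then read
$$x_i>0,\qquad x_i\big(F_i(x)+\rho\varepsilon_ix_i\big)=\varepsilon_i,\qquad i=1,\dots,n.\tag{2}$$
As the parameters vary, their solutions form smoothing paths.

Yu and Pu [1] combined smoothing for $P_0$ functions with a threshold estimate, based on [3], of the degenerate set $\beta(x^*)=\{i\mid x_i^*=0=F_i(x^*)\}$. Their identification and superlinear convergence results hold after an unspecified number of iterations, near an R-regular solution. They asked for weaker regularity assumptions and for a combination with regularization. A more basic question remains as well: how much work does a smoothing Newton method need on a $P_0$ problem before identification succeeds?

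The known answers depend on condition numbers. For sufficient matrices, Kojima, Megiddo, Noma and Yoshise [4] gave a bound linear in the handicap $\kappa$. Ma, Végh and Vladu [5] recently improved the dependence to $\sqrt{1+\kappa}$. By the method of E.-Nagy and Végh [6], $\kappa$ may also be optimized over row scalings. However, the handicap can be exponential [7], and it is infinite for every $P_0$ matrix that is not sufficient. Rates for more general matrices, such as that of Burke and Xu [8], involve bounds on inverse Jacobians. General continuation theory likewise measures a path by its length weighted with a condition number [9]. For linear programs, on the other hand, the cost of path following is governed by the shape of the path alone [10].

In this paper, we show that for every $P_0$ matrix the cost is governed by the unweighted length of the path in logarithmic coordinates. The results are as follows.

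1. Under Assumption 2.1, a thresholded Newton corrector converges within a radius that is independent of $M$ and $n$ (Theorem 3.3). A path of length $\Lambda$ is followed with at most $1+161\Lambda$ Jacobian inversions (Theorem 4.1).
2. An integer $P_0$ LCP with a nonempty bounded solution set is solved exactly, with its degenerate set, in time $\mathrm{poly}(L)(1+\Lambda)$. No regularity or interior starting point is required (Theorem 5.4).
3. For $P_0\cap R_0$ matrices, it suffices that each entry of the scaled inverse Jacobian be bounded on one side (Theorem 6.1). For every $P_0$ matrix, the regularized path has polynomial average length over sign changes of the data (Theorem 6.2).
4. The constant radius cannot be replaced by $n^\alpha$ unless $P$-matrix LCPs are solvable in polynomial time (Theorem 6.3).

We do not prove a polynomial worst-case bound on $\Lambda$.

The closest earlier work is [5], from which we take the idea of using Rump's theorem [11] to weight the Newton system. The neighborhood in [5] is measured in the weighted norm, so it is thin when the weights are uneven. Our main observation is that thresholding removes the weights from the size of the neighborhood. The corrector is related to Krawczyk's interval iteration [12], and it uses the shrinkage property of soft thresholding [13]. Regularized paths for $P_0$ problems are studied in [14,15], and the final rounding follows the usual pattern of interior-point theory [4]. The averaging argument follows Dedieu, Malajovich and Shub [16]. Average bounds for pivoting under sign changes go back to work such as Todd's [17].

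Section 2 contains the preliminary lemmas and Section 3 the algorithm. Section 4 proves the global bound, and Section 5 treats identification. Section 6 gives the further complexity results.

Concerning notation, $\mathbf 1$ is the vector of ones and $\|\cdot\|$ is the maximum norm. The product $x\circ y$, quotients and minima of vectors are componentwise. The symbol $\mathrm{poly}(L)$ denotes a polynomial that is independent of the instance.

## 2. Definitions and lemmas

A matrix is a $P_0$ matrix (a $P$ matrix) if its principal minors are nonnegative (positive). It is an $R_0$ matrix if LCP($M,0$) has only the zero solution. The handicap of $M$ is the least $\kappa\ge0$ such that, for every $v$, the negative terms of $\sum_i v_i(Mv)_i$ have total absolute value at most $1+4\kappa$ times the sum of the positive terms.

We use the following standard facts [18]. For diagonal $D$,
$$\det(M+D)=\sum_{J}\det M_{JJ}\prod_{i\notin J}D_{ii}.\tag{3}$$
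Hence $M$ is $P_0$ if and only if $M+D$ is nonsingular for all positive diagonal $D$, and in that case $M+D$ is a $P$ matrix. A $P$ matrix $A$ is $R_0$, its LCPs are uniquely solvable, and $\max_iv_i(Av)_i\ge c\|v\|^2$ for some $c>0$.

The next assumption is in force throughout.

**Assumption 2.1.** $M$ is a $P_0$ matrix. Each $f_i$ is twice continuously differentiable on $(0,\infty)$, and for a fixed integer $p\ge2$,
$$f_i'(a)\ge0,\qquad |af_i''(a)|\le pf_i'(a)\qquad(a>0).$$

This admits constants plus nonnegative combinations of powers $a^\gamma$ with $0<\gamma\le p+1$. For LCPs we take $p=2$. Constants in $O(\cdot)$ may depend on $p$.

On the positive orthant, (2) is equivalent to
$$G(x,\varepsilon):=Mx+f(x)+\rho\,\varepsilon\circ x-\varepsilon/x=0.$$
The Jacobian in $x$ is $M+\operatorname{diag}(d_i(x_i,\varepsilon_i))$, where $d_i(a,b)=f_i'(a)+\rho b+b/a^2>0$. Since $|a\,\partial_ad_i|\le pd_i$ and $|b\,\partial_bd_i|\le d_i$, we have
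$$\Big|\log\frac{d_i(a,b)}{d_i(a',b')}\Big|\le p\Big|\log\frac a{a'}\Big|+\Big|\log\frac b{b'}\Big|.\tag{4}$$
Accordingly, all distances and lengths refer to the metric
$$\operatorname{dist}\big((x,\varepsilon),(y,\bar\varepsilon)\big)=p\sum_i\Big|\log\frac{x_i}{y_i}\Big|+\sum_i\Big|\log\frac{\varepsilon_i}{\bar\varepsilon_i}\Big|.$$

**Lemma 2.2.** (i) *System (2) has at most one solution, and this solution depends continuously differentiably on $\varepsilon$.*

(ii) *If $A$ is $P_0$ and $R_0$, then $x\circ(Ax+b)=\varepsilon$ has a unique positive solution for every $b$ and every $\varepsilon>0$. It is continuous in $(b,\varepsilon)$.*

**Proof.** By the mean value theorem, the difference of two solutions lies in the kernel of $M+D$ for a positive diagonal $D$. It therefore vanishes. The implicit function theorem gives the dependence on the parameters in both parts.

For existence in (ii), every LCP with the matrix $A$ is solvable [19]. Applying this to the vector $b+A\mathbf 1-\mathbf 1$ gives an $x\ge\mathbf 1$ with $Ax+b\ge\mathbf 1$. Thus the set of attainable $\varepsilon>0$ is nonempty and open. Solutions are bounded when $\varepsilon$ is bounded, since otherwise a normalized limit would be a nonzero solution of LCP($A,0$). So the set is also closed in the open orthant. □

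For a real square matrix $C$, let $\lambda_*(C)$ be the largest modulus of a real eigenvalue of $SC$, over all diagonal $S$ with entries $\pm1$.

**Proposition 2.3** (Rump [11]; see also [5, Theorem 2.10]). *For distinct indices $i_1,\dots,i_\ell$,*
$$|C_{i_1i_2}C_{i_2i_3}\cdots C_{i_\ell i_1}|^{1/\ell}\le(3+2\sqrt2)\,\lambda_*(C).$$

Fix a *base point* $(y,\bar\varepsilon)>0$, and put
$$Y=\operatorname{diag}(y),\qquad D=\operatorname{diag}(d_i(y_i,\bar\varepsilon_i)),\qquad K=Y^{-1}(M+D)^{-1}DY.$$
The following construction is a variant of that in [5].

**Lemma 2.4.** *In $O(n^3)$ operations one can compute weights $\pi_i$ such that*
$$|K_{ij}|\pi_j\le3\pi_i,\qquad 1\le\pi_i\le\max\{1,\max_{k,l}|K_{kl}|\}^{n-1}.\tag{5}$$

**Proof.** We have $K=(I+A)^{-1}$, where $A=(DY)^{-1}MY$ is $P_0$. Suppose that $S(2K-I)v=\lambda v$ with $v\ne0$, $\lambda$ real and $|\lambda|>1$. Put $u=Kv$ and $\lambda_i=\lambda S_{ii}$. Then
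$$(Au)_i+\frac{\lambda_i-1}{\lambda_i+1}u_i=0\quad\text{for all } i.$$
The fractions are positive, which contradicts the $P_0$ property. Thus $\lambda_*(2K-I)\le1$.

By Proposition 2.3, each cycle of $K$ of length at least two has absolute geometric mean at most $(3+2\sqrt2)/2<3$. Also $0<K_{ii}\le1$ by (3).

Give the arc $(i,j)$ the value $|K_{ij}|/3$. Let $\pi_i$ be the largest product of values along a walk starting at $i$, where the empty walk has product one. No cycle has product above one, so the maximum is attained on a simple path. This proves (5), and the Bellman–Ford recursion computes the weights. □

We write $\|u\|_\pi=\max_i|u_i|/\pi_i$ and $\Pi=\max_i\pi_i$. By (5),
$$\|Kv\|_\pi\le3\sum_j|v_j|/\pi_j.\tag{6}$$
In the coordinates $x=y\circ(\mathbf 1+u)$, the simplified Newton map for the parameter $\varepsilon$ is
$$T(u)=u-Y^{-1}(M+D)^{-1}G\big(y\circ(\mathbf 1+u),\varepsilon\big).$$

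**Lemma 2.5.** *Let $B\subset(-1,\infty)^n$ be a box, and put*
$$r_i=\sup_{u\in B}\,p|\log(1+u_i)|+|\log(\varepsilon_i/\bar\varepsilon_i)|.$$
*If $\sum_ir_i\le1/37$, then $\|T(u)-T(v)\|_\pi\le\frac1{12}\|u-v\|_\pi$ for all $u,v\in B$.*

**Proof.** The mean value theorem in each coordinate gives $T(u)-T(v)=K\Delta(u-v)$. Here $\Delta$ is diagonal, $\Delta_{ii}=1-d_i(\xi_i,\varepsilon_i)/D_{ii}$, and $\xi_i$ lies between $y_i(1+u_i)$ and $y_i(1+v_i)$. By (4),
$$\sum_i|\Delta_{ii}|\le\sum_i(e^{r_i}-1)\le e^{1/37}-1\le\tfrac1{36}.\tag{7}$$
Now apply (6). □

## 3. Description of algorithm

We fix
$$r=\log(81/80),\qquad \eta_0=1/(4000pn),$$
so that $1/81<r<1/80$. Comparisons of a distance with $r$ or $2r$ become rational after exponentiation.

**Algorithm 3.1** (corrector).

*Step 0.* The input is a base point $(y,\bar\varepsilon)$ with its weights, a parameter $\varepsilon>0$ and a tolerance $\eta\in(0,\eta_0]$. Set $m=\lceil\log_2(\Pi/\eta)\rceil$, $u^0=0$ and $l=0$.

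*Step 1.* Put $x=y\circ(\mathbf 1+u^l)$. Return "far" unless $x>0$ and $\operatorname{dist}((x,\varepsilon),(y,\bar\varepsilon))\le2r$.

*Step 2.* Compute $v=T(u^l)$. If $l=m$, return $x$ when $\|v-u^m\|_\pi\le2^{1-m}$, and return "far" otherwise.

*Step 3.* For each $i$, compute
$$\operatorname{sign}(v_i)\max\{|v_i|-2^{-l-3}\pi_i,\ 0\}$$
and round it toward zero to a multiple of $2^{-l-2}$. Call the result $u^{l+1}_i$. Increase $l$ by one and go to Step 1.

To define a path, fix a nonempty index set $J$. Let $\varepsilon_i(\tau)=\tau$ for $i\in J$, and keep the other parameters fixed. Suppose that (2) has a solution $x(\tau)$ for every $\tau$ between two positive numbers $\tau_0$ and $\tau_*$, either of which may be the larger. We write $P(\tau)=(x(\tau),\varepsilon(\tau))$ and denote the length of this path by $\Lambda$.

**Algorithm 3.2** (path following).

*Step 0.* The input is $z^0=(x^0,\varepsilon(\tau_0))$ with $\operatorname{dist}(z^0,P(\tau_0))\le r/4$. Set $k=0$.

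*Step 1.* If $\tau_k=\tau_*$, stop. Otherwise compute the inverse Jacobian and the weights at the base point $z^k$. All calls of Algorithm 3.1 in this iteration use these data and $\eta=\eta_0$.

*Step 2.* Let $a=\tau_k$, and let $b$ be the point of $[\tau_k/2,2\tau_k]$ nearest to $\tau_*$. Call Algorithm 3.1 with $\varepsilon(b)$. If it returns a vector $x$, set $\tau=b$ and go to Step 4.

*Step 3.* Choose $\tau$ in the middle third of the interval between $a$ and $b$, and call Algorithm 3.1 with $\varepsilon(\tau)$.

- If the answer is "far", set $b=\tau$ and repeat Step 3.
- If it returns $x$ with $\operatorname{dist}((x,\varepsilon(\tau)),z^k)<r$, set $a=\tau$ and repeat Step 3.
- Otherwise go to Step 4.

*Step 4.* Round each component of $x$ to $1+\lceil\log_2(1/\eta_0)\rceil$ significant bits, obtaining $x^{k+1}$. Set $\tau_{k+1}=\tau$ and $z^{k+1}=(x^{k+1},\varepsilon(\tau))$. Increase $k$ by one and go to Step 1.

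**Remark.** (1) The set $\{i\mid |v_i|\le2^{-l-3}\pi_i\}$ acts as an estimate set. A component stays frozen until the sign of its correction has been identified.

(2) A safeguard is necessary. Take $\rho=0$, $\varepsilon=\mathbf 1$ and $F(x)=(1,\ 1-c(x_1-1))^T$. The solution of (2) is $\mathbf 1$. One Newton step for $G$ from $(1+\delta,1)$ leads to $(1-\delta^2,\ 1-c\delta^2)$. For any $\delta>0$, this is outside the orthant when $c$ is large.

**Theorem 3.3.** (i) *If (2) has a solution $x^*$ with $\operatorname{dist}((x^*,\varepsilon),(y,\bar\varepsilon))\le2r$, then Algorithm 3.1 returns a vector.*

(ii) *Whenever it returns a vector $x$, system (2) has a solution $x^*$, and*
$$\|(x-x^*)/y\|\le4\eta,\qquad \operatorname{dist}((x,\varepsilon),(x^*,\varepsilon))\le5pn\eta.$$

**Proof.** (i) Put $u^*=x^*/y-\mathbf 1$, and let $B$ be the box with opposite corners $0$ and $u^*$. Lemma 2.5 applies to $B$. We show by induction that
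$$u^l\in B,\qquad\|u^l-u^*\|_\pi\le2^{-l}.\tag{8}$$
For $l=0$ this holds because $|u_i^*|\le e^r-1\le\pi_i$.

Suppose that (8) holds. Then the test in Step 1 is passed. Since $T(u^*)=u^*$,
$$|v_i-u_i^*|\le2^{-l}\pi_i/12\le\theta_i:=2^{-l-3}\pi_i.$$
If $v_i>\theta_i$, then $0<v_i-\theta_i\le u_i^*$. The case $v_i<-\theta_i$ is symmetric, and in the remaining case the thresholded value is zero. So the thresholded value lies between $0$ and $u_i^*$, within $2\theta_i$ of $u_i^*$. Rounding toward zero keeps it in this interval and adds an error of at most $2^{-l-2}\le2\theta_i$. This proves (8) for $l+1$.

Finally, $\|T(u^m)-u^m\|_\pi\le\frac{13}{12}2^{-m}$, so the test in Step 2 is passed.

(ii) Let $B=\{u\mid\|u-u^m\|_\pi\le2^{2-m}\}$. On $B$ we have $\|u-u^m\|\le4\eta$. Step 1 gives $1+u_i^m\ge e^{-r}$, and therefore
$$|\log(1+u_i)-\log(1+u^m_i)|\le5\eta\qquad(u\in B).$$
Thus $\sum_ir_i\le2r+5pn\eta\le\frac1{40}+\frac1{800}<\frac1{37}$. By Lemma 2.5 and the test in Step 2, $T$ is a contraction of $B$ into itself. Its fixed point gives $x^*$ and both estimates. □

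Let $\Pi_k$ denote the value of $\Pi$ at $z^k$.

**Proposition 3.4.** *Algorithm 3.2 is well defined, and $\operatorname{dist}(z^k,P(\tau_k))\le r/4$ for all $k$. In Step 3 one always has $|a-b|\ge c\tau_k/(n^2\Pi_k)$, where $c>0$ depends only on $p$. Hence Step 3 is executed $O(\log(2n\Pi_k))$ times in iteration $k$.*

**Proof.** By Theorem 3.3(ii), a returned vector is within $5pn\eta_0$ of the path. Rounding adds at most $2pn\eta_0$, and $7pn\eta_0<r/4$. This proves the distance bound.

Theorem 3.3 also shows that, throughout Step 3,
$$\operatorname{dist}(P(a),z^k)\le5r/4,\qquad \operatorname{dist}(P(b),z^k)>2r.\tag{9}$$

We next bound the speed of the path at points within $2r$ of $z^k$. Let $y=x^k$ and $u=x(\tau)/y-\mathbf 1$, and let a dot denote differentiation with respect to $\log\tau$. Differentiating $G=0$ gives
$$\dot u=K\Delta\dot u-K(DY)^{-1}g.$$
Here $\Delta_{ii}=1-d_i(x_i,\varepsilon_i)/D_{ii}$ satisfies (7), while $g_i=\rho\tau x_i-\tau/x_i$ for $i\in J$ and $g_i=0$ otherwise. By (4),
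$$|g_i|\le x_id_i(x_i,\varepsilon_i)\le2y_iD_{ii}.$$
Thus (6) gives $\|\dot u\|_\pi\le\frac1{12}\|\dot u\|_\pi+6n$, so $\|\dot u\|_\pi\le7n$. The speed is therefore
$$p\sum_i\frac{|\dot u_i|}{1+u_i}+|J|\le9pn^2\Pi_k.$$

By (9), the path from $a$ to $b$ travels at least $3r/4$ before it first leaves the ball of radius $2r$. Hence $|\log(a/b)|\ge r/(12pn^2\Pi_k)$. Since $a,b\ge\tau_k/2$, the bound on $|a-b|$ follows. Initially $|a-b|\le\tau_k$, and each repetition multiplies this quantity by at most $2/3$. □

## 4. Global convergence

**Theorem 4.1.** *Let Assumption 2.1 hold, and suppose that the path exists between $\tau_0$ and $\tau_*$. Then Algorithm 3.2 stops within distance $r/4$ of $P(\tau_*)$ after*
$$N\le1+161\Lambda$$
*iterations. Iteration $k$ uses one Jacobian inversion, $O(n^3)$ operations for the weights, and $O(\log^2(2n\Pi_k))$ evaluations of $T$.*

*Moreover, $N\le1+322\Lambda'$, where $\Lambda'$ is the length of any curve $Q$ with $\operatorname{dist}(Q(\tau),P(\tau))\le r/8$ for all $\tau$.*

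**Proof.** The numbers $\tau_k$ move monotonically toward $\tau_*$. If Step 2 returns a vector, then $|\log(b/\tau_k)|\le2r<\log2$. In that case $b=\tau_*$, and the iteration is the last one.

In every other iteration, the accepted point is at distance at least $r$ from $z^k$. Both points are within $r/4$ of the corresponding points of the path, so
$$\operatorname{dist}(P(\tau_{k+1}),P(\tau_k))\ge r/2.$$
Summation gives $N-1\le2\Lambda/r\le161\Lambda$. For $Q$, the corresponding distances are at least $r/4$. The work per iteration follows from Lemma 2.4, Proposition 3.4 and the value of $m$. □

By (5), the size of the inverse Jacobian affects the work only through its logarithm.

From now on, $F(x)=Mx+q$ with integer data. Let $L$ be the sum of $1+\lceil\log_2(1+|a|)\rceil$ over all entries $a$ of $(M,q)$. Then $L\ge n^2+n$. Every minor of $(M,q)$ has absolute value at most $2^L$, and so does the sum of the absolute values of all entries.

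**Lemma 4.2.** *If $D$ is diagonal with entries at least $t>0$, then the entries of $(M+D)^{-1}$ have absolute value at most $4^L\max\{t^{-1},t^{-n}\}$.*

**Proof.** By (3), $\det(M+D)\ge\prod_iD_{ii}$. Each cofactor is a sum of at most $2^n$ terms. Each term is, up to sign, a minor of $M$ times a product over a proper subset of the $D_{ii}$. Cramer's rule gives the bound. □

In Step 3 of Algorithm 3.2 we now choose a dyadic rational of least denominator.

**Proposition 4.3.** *Suppose that all coordinates of $P(\tau)$ lie in $[e^{-R},e^R]$, where $R\ge1$. Then each iteration of Algorithm 3.2 takes a number of bit operations polynomial in $L$, $R$ and the encoding length of the rational input $(z^0,\tau_*)$.*

**Proof.** The logarithms of the entries of $x^k$ and $D$ are $O(R)$ in absolute value. Lemma 4.2 and (5) give $\log\Pi_k=O(nL+n^2R)$.

For $k\ge1$, each component of $x^k$ has $O(R+\log n)$ bits. By Proposition 3.4, each trial value in Step 3 has $O(R+\log(n\Pi_k))$ bits. A vector $u^l$ that passes Step 1 of Algorithm 3.1 has $O(m)$ bits per component. These bounds do not grow with $k$. All other numbers are obtained from these by one matrix inversion, products along simple paths, distance tests and evaluations of $T$. They therefore have polynomial length. □

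## 5. Identification and finite termination

In this section $\rho=1$ and $\varepsilon(\tau)=\tau\mathbf 1$, so that
$$Mx+q+\tau(x-\mathbf 1/x)=0.\tag{10}$$
Since $M+\tau I$ is a $P$ matrix, Lemma 2.2 shows that this *regularized path* exists for all $\tau>0$. We choose
$$\tau_0=8^L/\eta_0,\qquad\tau_*=2^{-(6n+10)L}.$$

Equation (10) can be written as
$$\big(M+\tau\operatorname{diag}(\mathbf 1+\mathbf 1/x)\big)(x-\mathbf 1)=-(M\mathbf 1+q).$$
Lemma 4.2 therefore gives $\|x(\tau)-\mathbf 1\|\le8^L\max\{\tau^{-1},\tau^{-n}\}$. In particular, $x^0=\mathbf 1$ is an admissible start. Together with $1/x_i=x_i+F_i(x)/\tau$, the same bound yields
$$|\log x_i(\tau)|\le R,\qquad|\log\tau|\le R\qquad(\tau_*\le\tau\le\tau_0),\tag{11}$$
where $R=O(n^2L)$ depends only on $n$ and $L$.

We first describe the identification step. Put $\delta_j=3\cdot8^{jL}\sqrt{\tau_*}$.

**Lemma 5.1.** *Let $x$ be rational with $\|\min\{x,F(x)\}\|\le\delta_0$. There is $j\in\{0,\dots,n\}$ such that no component of $(x,F(x))$ lies in $(\delta_j,\delta_{j+1}]$. For such $j$, one reduced linear system gives a solution $\hat x$ of LCP($M,q$) with*
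$$\beta(\hat x)=\{i\mid x_i\le\delta_j,\ F_i(x)\le\delta_j\}.\tag{12}$$

**Proof.** Write $w=(x,F(x))=Ax+b$, where $A$ has $2n$ rows. At most $n$ components of $w$ exceed $\delta_0$, so $j$ exists. Let $Z=\{l\mid w_l\le\delta_j\}$. Then $|w_l|\le\delta_j$ on $Z$, and $Z$ meets every complementary pair.

Choose a nonsingular submatrix $A_{Z'C}$ of $A_Z$ of maximal order. Define $\hat x$ by adding $-A_{Z'C}^{-1}w_{Z'}$ to $x_C$, and put $\hat w=A\hat x+b$. Then $\hat w_{Z'}=0$, and Cramer's rule gives
$$\|\hat w-w\|\le n4^L\delta_j\le(8^L-1)\delta_j.$$
Hence $\hat w_l>0$ for $l\notin Z$.

For $l\in Z$, the row $A_l$ is a combination of the rows in $Z'$. Thus $\hat w_l=b_l-A_{lC}A_{Z'C}^{-1}b_{Z'}$ is a rational number with denominator at most $2^L$. But
$$|\hat w_l|\le8^L\delta_n=3\cdot2^{-2L}<2^{-L},$$
so $\hat w_l=0$. This proves both assertions. □

**Lemma 5.2.** *Let $B$ be a positive integer, and suppose that no solution of LCP($M,q$) has norm $B$. Then $\|\min\{x,F(x)\}\|\ge4^{-L}$ whenever $x\ge0$ and $\|x\|=B$.*

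**Proof.** For a suitable index $j$ and index set $I$, the vector $x$ and its residual $\sigma$ satisfy
$$0\le x\le B\mathbf 1,\quad x_j=B,\quad F(x)\ge-\sigma\mathbf 1,\quad x_i\le\sigma\ (i\in I),\quad F_i(x)\le\sigma\ (i\notin I).$$
These constraints imply $\sigma\ge0$. The minimum of $\sigma$ over them is attained at a vertex, and it is positive by hypothesis. It is an integer divided by a determinant of the constraint matrix. Expansion along the column of $\sigma$ bounds this determinant by $(n+1)2^L\le4^L$. □

**Lemma 5.3.** *If the solution set is nonempty and bounded, then*
$$\|\min\{x(\tau_*),F(x(\tau_*))\}\|\le2\sqrt{\tau_*}.$$

**Proof.** The solution set is a finite union of polytopes whose vertices have norm at most $2^L$. Put $B=2^L+1$ and fix a solution $x^*$. For $\theta\in[0,1]$ and $\mu\in(0,\tau_*]$, let $x(\theta,\mu)$ be the positive solution of
$$x\circ\big(F(x)+\tau_*(x-\theta x^*)\big)=\mu\mathbf 1.$$
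It exists and is continuous by Lemma 2.2. Whenever its norm is at most $B$,
$$\|\min\{x,F(x)\}\|\le\sqrt\mu+\tau_*B\le2\sqrt{\tau_*}<4^{-L}.\tag{13}$$
By Lemma 5.2, its norm never equals $B$.

For $\theta=1$, complementarity of $x^*$ gives $(x-x^*)\circ(M+\tau_*I)(x-x^*)\le\mu\mathbf 1$. The $P$ property shows that $x(1,\mu)\to x^*$ as $\mu\to0$. By connectedness, $\|x(\theta,\mu)\|<B$ for all $(\theta,\mu)$. Now apply (13) to $x(0,\tau_*)=x(\tau_*)$. □

The complete method has three stages.

1. Run Algorithm 3.2 on (10) from $x^0=\mathbf 1$.
2. Call Algorithm 3.1, with the last iterate as base point, to compute $x(\tau_*)$ within $2^{-L}\sqrt{\tau_*}$.
3. Apply Lemma 5.1 if its hypothesis holds. Otherwise report that the solution set is empty or unbounded.

**Theorem 5.4.** *Let $M$ be an integer $P_0$ matrix and $q$ an integer vector. Let $\Lambda$ be the length of the regularized path on $[\tau_*,\tau_0]$. The method stops after $\mathrm{poly}(L)(1+\Lambda)$ bit operations. If the solution set is nonempty and bounded, it returns an exact solution whose degenerate set is the estimate (12).*

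**Proof.** The cost of the first stage follows from Theorem 4.1, Proposition 4.3 and (11). The second stage succeeds by Theorem 3.3, with $\log(1/\eta)=\mathrm{poly}(L)$. If the solution set is nonempty and bounded, Lemma 5.3 shows that the computed point has residual at most $3\sqrt{\tau_*}=\delta_0$. Lemma 5.1 then applies. □

**Remark.** (1) Let $\nu(\delta)$ count the pairs $(i,\tau)$ with $x_i(\tau)=\delta$. For almost every $\delta$, this is the number of times an index enters or leaves the estimate set $\{i\mid x_i\le\delta\}$. The area formula gives
$$\Lambda=2\int_{-R}^{R}\nu(e^s)\,ds+n\log(\tau_0/\tau_*).\tag{14}$$
So the method spends polynomial time per revision of this set, averaged over the threshold.

(2) A polynomial arc of degree $d$ near the path has length $O(ndR)$. By the last part of Theorem 4.1, our iteration count is within a factor $O(ndR)$ of that of any method that follows the same path within $r/8$ by such arcs.

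(3) When the solution is not unique, we do not assert that $\hat x$ is the limit of the path.

## 6. Complexity results

### 6.1. A one-sided handicap

For positive diagonal $D$, put $H(D)=D^{1/2}(M+D)^{-1}D^{1/2}$. With $a^\pm=\max\{\pm a,0\}$, define
$$\omega(M)=\max_{i,j}\ \min\Big\{\sup_DH_{ij}(D)^+,\ \sup_DH_{ij}(D)^-\Big\}.$$
If $M$ has finite handicap $\kappa$, then [5, Theorem 1.1] bounds the spectral norm of $H(D)$ by $\sqrt{1+\kappa}$. Thus $\omega(M)\le\sqrt{1+\kappa}$. In contrast with the handicap, $\omega$ allows each entry to be arbitrarily large in one direction.

**Theorem 6.1.** *If the integer matrix $M$ is $P_0$ and $R_0$, and $q$ is an integer vector, then LCP($M,q$) can be solved in $\mathrm{poly}(L)(1+\omega(M))$ bit operations. The value of $\omega(M)$ need not be known.*

**Proof.** Take $\rho=0$. By Lemma 2.2, system (2) is solvable for all $\varepsilon>0$. Linear programming finds $x^0\ge\mathbf 1$ of polynomial size with $F(x^0)\ge\mathbf 1$. We start from $\varepsilon=x^0\circ F(x^0)$ and change one parameter at a time, using Algorithm 3.2 with $J=\{j\}$.

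First, repeatedly raise a smallest parameter to the next larger power of two, until all parameters equal the same power of two. Then halve $\varepsilon_1,\dots,\varepsilon_n$ cyclically until all equal $\tau_*$. There are $\mathrm{poly}(L)$ stages. During each stage, the moving parameter satisfies $\varepsilon_j\le2\varepsilon_i$ for all $i$, and $\log\varepsilon_j$ changes by at most $\log2$.

Lemma 5.2, applied with $q=0$ and $B=1$, gives by homogeneity
$$\|x\|\le4^L\|\min\{x,Mx\}\|\le4^L\big(\|\varepsilon\|^{1/2}+2^L\big).$$
Since $x_i=\varepsilon_i/F_i(x)$, all coordinates of these paths lie in $[e^{-R'},e^{R'}]$ with $R'=\mathrm{poly}(L)$.

Differentiating (2), with $D=\operatorname{diag}(\varepsilon_i/x_i^2)$, gives
$$\frac{\partial\log x_i}{\partial\log\varepsilon_j}=H_{ij}(D)\sqrt{\varepsilon_j/\varepsilon_i}.$$
So within a stage, the total movement of $\log x_i$ in one of the two directions is at most $\sqrt2\,(\log2)\,\omega(M)\le\omega(M)$. Its net change is at most $2R'$ in absolute value. Its total variation is therefore at most $2R'+2\omega(M)$, and the stage has length at most $1+4n(R'+\omega(M))$.

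Theorem 4.1 and Proposition 4.3 bound the work. The final path point has residual at most $\sqrt{\tau_*}$, and we finish with Algorithm 3.1 and Lemma 5.1 as before. □

For example, $\omega(M)=0$ if the off-diagonal entries of $M$ are nonpositive, because then $(M+D)^{-1}\ge0$. Also $\omega(M)=0$ if the digraph of $M$ has at most one simple path between each ordered pair of vertices. In that case each cofactor of $M+D$ is a fixed number times a positive principal minor.

The second class contains the $P$ matrices $I+aC$, where $a>0$, $n\ge3$ is odd and $(Cv)_i=v_{i+1}$ cyclically. Their handicap is at least $(a^2-4)/16$ under every positive row scaling. To see this, choose $i$ whose scale factor is at least that of $i+1$, and test the vector with $v_i=-a/2$, $v_{i+1}=1$ and all other entries zero.

These examples can also be solved by special methods. They show that the optimized handicap of [6] is not bounded by any function of $\omega$ and $n$.

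### 6.2. Average length

A sign change $(M,q)\mapsto(SMS,Sq)$, where $S$ is diagonal with entries $\pm1$, preserves $L$, the principal minors and the handicap.

**Theorem 6.2.** *Let $M$ be an integer $P_0$ matrix, let $q$ be an integer vector, and choose $S$ uniformly at random. On LCP($SMS,Sq$), the method of Section 5 has an expected number of $O(n^4L)$ iterations and polynomial expected running time. If $M$ is a $P$ matrix, it returns the exact solution for every $S$.*

**Proof.** Let $x^S(\tau)$ be the regularized path for the signs $S$. Then $\xi=Sx^S(\tau)$ satisfies
$$\xi_l(M\xi+q)_l+\tau(\xi_l^2-1)=0,\qquad l=1,\dots,n.\tag{15}$$
This system does not depend on $S$.

Fix $i$. Almost every $\delta>0$ is a regular value of all $2^n$ functions $x_i^S$. For such $\delta$, each pair $(S,\tau)$ with $x^S_i(\tau)=\delta$ gives a distinct solution of (15) with $\xi_i=\pm\delta$. The Jacobian of (15) in $\xi$ is nonsingular there, so the kernel of the full Jacobian is spanned by the tangent of the path. The $i$th component of this tangent is nonzero. Hence, with $\xi_i$ fixed, the solution is nonsingular, and so it is isolated among the complex solutions.

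With $\xi_i$ fixed, each equation has degree at most two in the other $n-1$ coordinates and at most one in $\tau$. The multihomogeneous Bézout theorem [20] bounds the number of isolated solutions by the coefficient of $a^{n-1}b$ in $(2a+b)^n$, which is $n2^{n-1}$.

Summing over both signs and all $i$, and dividing by $2^n$, gives $\mathbb E\,\nu(\delta)\le n^2$. By (14), $\mathbb E\Lambda=O(n^2R)=O(n^4L)$. Theorems 4.1 and 5.4 complete the proof. □

### 6.3. The radius of convergence

Consider the following *correction problem with radius $s(N)$*. We are given a rational $P_0$ matrix $A$ of order $N$, a rational vector $b$, and an integer $m$ in unary. It is promised that $v\circ(Av+b)=\mathbf 1$ has a positive solution with $\sum_i|\log v_i|\le s(N)$. The task is to compute this solution within $2^{-m}$.

**Theorem 6.3.** *The correction problem with radius $1/81$ is solvable in polynomial time. If it is solvable in polynomial time with radius $N^\alpha$ for some fixed $\alpha>0$, then so is every rational $P$-matrix LCP.*

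**Proof.** For the first assertion, apply Theorem 3.3 with $\rho=0$ and $y=\varepsilon=\bar\varepsilon=\mathbf 1$. Here $K=(I+A)^{-1}$, so $\log\Pi$ and the lengths of all numbers are polynomial.

For the second assertion, take a $P$-matrix instance, scaled to integer data, and let $x=x(\tau_*)$ be as in Section 5. By Lemmas 5.1 and 5.3, it suffices to compute $x$ to polynomially many digits. By (11), there is a known integer $Q\ge3$ with $\log Q=O(n^2L)$ and $1/Q\le x_i\le Q$. We factor the map $x_i\mapsto1/x_i$ into many fractional linear maps, each used on a short interval.

Let $\delta$ be the reciprocal of a positive integer, to be chosen below. Put $s_1=Q/\delta$, and continue with $s_j=s_{j-1}/(1+\delta)$ until the first value $s_{k-1}\le\delta/Q$. Put $s_k=0$. Then
$$1\le k\delta\le3+4\log(Q/\delta).$$
Define
$$v^1=\mathbf 1+\frac{x}{s_1},\qquad v^j=\frac{x+s_j\mathbf 1}{x+s_{j-1}\mathbf 1}\quad(2\le j\le k).$$
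All components lie in $[(1+\delta)^{-1},1+\delta]$.

Set $c_1=s_1/(s_1-s_2)$ and $c_j=(s_{j-1}-s_j)/(s_j-s_{j+1})$ for $2\le j<k$. These numbers are positive. Direct substitution and (10) give
$$\begin{aligned}
\mathbf 1/v^1&=c_1(\mathbf 1-v^2),\\
\mathbf 1/v^j&=\mathbf 1+c_j(\mathbf 1-v^{j+1})\qquad(2\le j<k),\\
\mathbf 1/v^k&=\mathbf 1+\frac{s_{k-1}}{\tau_*}\Big(s_1(M+\tau_*I)(v^1-\mathbf 1)+q\Big).
\end{aligned}$$
This is a system $v\circ(Av+b)=\mathbf 1$ of order $N=nk$. The nonzero blocks of $A$ are $-c_jI$ in position $(j,j+1)$ and a positive multiple of $M+\tau_*I$ in position $(k,1)$.

Suppose that $(A+D)u=0$ for a positive diagonal $D$ with blocks $D_j$. The first $k-1$ block rows give $u^{j+1}=c_j^{-1}D_ju^j$. The last row then gives $(M+D')u^1=0$ for a positive diagonal $D'$. Hence $u=0$, and $A$ is $P_0$.

Choose $1/\delta$ to be an integer of polynomial magnitude that is at least $\big((7+8/\alpha)\,n\log Q\big)^{2/\alpha}$. Using $\log(1/\delta)\le(2/\alpha)\delta^{-\alpha/2}$, we obtain
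$$\sum_{j,i}|\log v^j_i|\le N\delta\le n\big(3+4\log(Q/\delta)\big)\le\delta^{-\alpha}\le N^\alpha.$$
The new instance has polynomial size and satisfies the promise. Its positive solution is unique by Lemma 2.2, and it determines $x=s_1(v^1-\mathbf 1)$. □

## 7. Conclusion

For linear and semilinear $P_0$ problems, a threshold rule gives the Newton corrector a region of convergence that does not depend on the conditioning. The number of Jacobian inversions is then bounded by the logarithmic length of the smoothing path. For integer linear problems with a nonempty bounded solution set, regularization and identification turn this into an exact algorithm with no regularity assumption. The results are theoretical, and we have not tested the method numerically.

Two questions remain. One is whether a comparable corrector exists for useful classes of $P_0$ functions with nonseparable nonlinear terms. The other is which further classes of matrices admit an efficiently constructible path of polynomial length.
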